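# A Dichotomy and Tight Approximation Bounds for Minimal Observability/Controllability of Kronecker Composite Networks with a Full-Rank Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the fewest measured nodes that make a Kronecker composite network observable for almost all constant weights of its two constituents. The factor network $\mathcal G_1$, with $N$ nodes, is assumed to have full structural rank. The replica network $\mathcal G_2$ has $n$ nodes. Doostmohammadian and Khan read the required measurements off the graphs when $\mathcal G_1$ is strongly connected and self-damped. We determine exactly how far this extends. If every strongly connected component of $\mathcal G_1$ reaches at least as many sink components as its period, then a graph criterion holds for every $\mathcal G_2$, and an optimal placement can be found in polynomial time. For every other fixed $\mathcal G_1$ of full structural rank, the problem over arbitrary $\mathcal G_2$ is APX-hard. When both networks vary, approximation within $(1-\varepsilon)\ln(Nn)$ is NP-hard, even if both have full structural rank and the product graph calls for one sensor. A randomized greedy algorithm matches this bound. Finally, let $\mathcal G_1$ be strongly connected with prime period $p$, and let $\mathcal G_2$ have full structural rank and a self-link in each sink component. We give an exact formula for the minimum and a $(2-2/p)$-approximation, which is optimal under the Unique Games Conjecture.

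## I. Introduction

Large networks are often assembled from small ones, and one would like to place sensors or actuators on the whole by inspecting the parts. In a Kronecker composite network the system matrix is $A_1\otimes A_2$, where $A_1$ and $A_2$ are the weighted adjacency matrices of a *factor* network $\mathcal G_1$ and a *replica* network $\mathcal G_2$. Doostmohammadian and Khan [1] study the structural observability of this system. For a replica network of full structural rank (S-rank), their Theorem 4 gives one measurement per parent (sink) strongly connected component (SCC) of $\mathcal G_2$. It requires $\mathcal G_1$ to be strongly connected (SC) and self-damped, that is, to have a self-link at every node.

The argument in [1] applies Lin's test [2], [3] to the product graph. That test presumes an independent weight on every link, and under that presumption minimum sensor placement is polynomial [4]. The links of a composite network carry products of factor weights, however, so the test is only a necessary condition. It is therefore natural to ask when the graph gives the right answer, and what happens when it does not.

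Earlier work approaches this question from several sides. Hao, Wang, Duan and Chen [5] give a necessary and sufficient eigenvector condition for numerically specified factors with input matrix $B_1\otimes B_2$. Corfmat and Morse [6] and Liu and Morse [7] treat dependent parameters that enter linearly through rank-one matrices, which is not the case here. Zhang and Zhou [8] treat subsystems with linear fractional parameterizations and prove that designing a minimal interconnection is NP-hard. Olshevsky [9] proves logarithmic hardness of input selection for a numerically specified matrix, together with a greedy bound. To our knowledge, the complexity of sensor placement for generic Kronecker products has not been determined.

We prove the following for factor networks of full S-rank.

1. **A dichotomy (Theorem 2).** Suppose every SCC of $\mathcal G_1$ reaches at least as many parent SCCs as its period. Then observability has a graph characterization for every $\mathcal G_2$, and placement is polynomial. For any other fixed $\mathcal G_1$, Lin's test undercounts on some full S-rank $\mathcal G_2$, and placement over arbitrary $\mathcal G_2$ is APX-hard.
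2. **A tight logarithmic bound (Theorem 3).** When both networks are part of the input, the approximation threshold is $\ln(Nn)$, with a randomized algorithm on the positive side. Hardness holds even when both networks have full S-rank and Lin's test accepts one sensor.
3. **A tight bound for SC factors (Theorems 4 and 5).** Let $\mathcal G_1$ be SC with prime period $p$, and let $\mathcal G_2$ have full S-rank and a self-link in each parent SCC. Then the minimum equals the value of an explicit covering program, and evenly spaced sensors attain it. The approximation threshold is $2-2/p$ under the Unique Games Conjecture (UGC).

The first result confirms the count in Theorem 4 of [1] for dependent weights. It also replaces the hypothesis on $\mathcal G_1$ by a necessary and sufficient one. We state everything for observability, and reversing all links gives the statements for controllability.

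Section II formulates the problem and collects preliminaries. Section III derives an exact observability test, and Section IV proves the main results. Section V applies them to periodic sensing, Section VI gives examples, and Section VII concludes.

## II. Preliminaries and Problem Formulation

### A. Problem Statement

Let $\mathcal G_1$ and $\mathcal G_2$ be directed graphs on node sets $V_1$ and $V_2$, with $|V_1|=N$ and $|V_2|=n$. The $(i,j)$ entry of an adjacency matrix is the weight of the link $j\to i$. A sensor set $S\subseteq V_1\times V_2$ measures the corresponding coordinates of
$$\xi(k+1)=(A_1\otimes A_2)\,\xi(k).$$
We call $S$ *observing* if this system is observable for almost all link weights of $\mathcal G_1$ and $\mathcal G_2$.

**Problem 1.** Find $s(\mathcal G_1,\mathcal G_2)=\min\{|S|: S\text{ is observing}\}$.

This is also the least number of nonzero entries in an output matrix, which is the objective used in [1]. Indeed, any output matrix can be replaced by sensors on its nonzero columns. *Approximating $s$ within $\rho$* means computing a number in $[s,\rho s]$. Our algorithms also return an observing set of that size.

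*Assumptions:* The weights are constant in time, and $\mathcal G_1$ has full S-rank. Equivalently, disjoint cycles cover $V_1$.

The minors of the observability matrix are integer polynomials in the weights. Hence $S$ is observing if and only if some choice of weights gives observability, and if and only if an algebraically independent choice does. Unless stated otherwise, we take the weights of the two networks to be jointly algebraically independent over $\mathbb Q$.

### B. Definitions and Useful Lemmas

An SCC is *nontrivial* if it contains a cycle, where a self-link counts as a cycle. Its *period* $\operatorname{per}(C)$ is the greatest common divisor of its cycle lengths, and it is *aperiodic* if the period is one. A nontrivial SCC has a *phase map* $\chi:C\to\mathbb Z_{\operatorname{per}(C)}$ that increases by one along each of its links. All SCCs of a full S-rank network are nontrivial.

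A *parent* SCC is one that no link leaves. We write $R(C)$ for the set of nodes reachable from $C$, including $C$ itself, and $\sigma(C)$ for the number of parent SCCs in $R(C)$. The networks $\mathcal G_1$ and $\mathcal G_2$ have $\pi_1$ and $\pi_2$ parent SCCs.

*Lin's test* accepts a sensor set if every node has a path to a sensor and the unmeasured nodes can be assigned distinct out-neighbors. It characterizes generic observability when all link weights are independent [2], [3]. Let $s_{\rm gr}$ be the least size of a set that it accepts in the product graph. Then $s\ge s_{\rm gr}\ge\pi_1\pi_2$.

The next lemma collects facts of a standard kind in structured systems theory [10]. We include a proof.

**Lemma 1.** *Let $A$ be an adjacency matrix with algebraically independent weights.*

*(i) Every nonzero eigenvalue $\lambda$ is algebraically simple. It is therefore an eigenvalue of $A_{CC}$ for exactly one SCC $C$, to which we say it belongs. Every nontrivial SCC has such an eigenvalue.*

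*(ii) The right eigenvector $u_\lambda$ has support exactly $R(C)$. The left eigenvector is supported exactly on the nodes that reach $C$.*

*(iii) If $\omega^{\operatorname{per}(C)}=1$, then $\omega\lambda$ also belongs to $C$. After scaling, $u_{\omega\lambda}(i)=\omega^{-\chi(i)}u_\lambda(i)$ for $i\in C$.*

*Proof.* (i) Let $\nu$ be the largest number of nodes covered by disjoint cycles. The characteristic polynomial is a power of $z$ times a monic polynomial $f(z)$ of degree $\nu$. Take a cycle family covering $\nu$ nodes. Put weight $k$ on the links of its $k$th cycle, of length $\ell_k$, and weight zero elsewhere. Then $f=\prod_k(z^{\ell_k}-k^{\ell_k})$ has distinct nonzero roots. So $f(0)$ and the discriminant of $f$ are nonzero polynomials in the weights. The same argument applies to every principal submatrix, which proves (i).

(ii) Let $P$ be the support of $u_\lambda$. Then $\lambda$ is a simple eigenvalue of $A_{PP}$, so we can scale $u_\lambda$ to be algebraic over the weights inside $P$. If a link went from $P$ to some $j\notin P$, the equation $\sum_{k\in P}A_{jk}u_\lambda(k)=0$ would contradict algebraic independence. Thus no link leaves $P$, and $P$ is a union of SCCs. One of these is $C$, since $\lambda$ is an eigenvalue of $A_{PP}$. Hence $P\supseteq R(C)$.

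Conversely, the coordinate subspace of $R(C)$ is invariant and carries the eigenvalue $\lambda$, so $P\subseteq R(C)$. Transposing gives the claim for the left eigenvector.

(iii) Substitution shows that the stated vector is an eigenvector of $A_{CC}$ for $\omega\lambda$. ∎

We use three known hardness results.

**Label Cover** [11], [12]. An instance consists of a bipartite graph $(X,Y,E)$, an alphabet $\Sigma$, and maps $f_{xy}:\Sigma\to\Sigma$ for $xy\in E$. A labeling $\ell$ satisfies $xy$ if $f_{xy}(\ell(x))=\ell(y)$. For every $\eta>0$, it is NP-hard to distinguish instances in which some labeling satisfies all edges from those in which every labeling satisfies fewer than $\eta|E|$. This holds with all vertices of $X$ having the same positive degree, and with $|\Sigma|$ and all degrees bounded in terms of $\eta$.

**Set Cover** [13]. For every $\alpha>0$, it is NP-hard to approximate the minimum cover size within $(1-\alpha)\ln\Lambda$, where $\Lambda$ is the number of elements plus the number of sets.

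**Hypergraph Vertex Cover** [14]. Let $k\ge2$ and $\varepsilon>0$, and let $\tau$ be the vertex cover number of a $k$-uniform hypergraph on $W$. Under the UGC, it is NP-hard to distinguish $\tau\le(1/k+\varepsilon)|W|$ from $\tau\ge(1-\varepsilon)|W|$. The vertex weights in [14] are removed by the usual duplication of vertices.

## III. Exact Conditions for $(A_1\otimes A_2,S)$-Observability

Throughout this section, $\lambda$ and $\mu$ are nonzero eigenvalues of $A_1$ and $A_2$, belonging to SCCs $C$ and $D$. Their right eigenvectors are $u_\lambda$ and $v_\mu$, and
$$g=\gcd(\operatorname{per}(C),\operatorname{per}(D)).$$
McAndrew [15] showed that $C\times D$ splits into $g$ SCCs. The same number turns out to be the multiplicity of $\lambda\mu$.

**Lemma 2.** *The eigenspace of $A_1\otimes A_2$ for $\lambda\mu$ has the basis $\{u_{\omega\lambda}\otimes v_{\mu/\omega}:\omega^g=1\}$.*

*Proof.* These are $g$ independent eigenvectors by Lemma 1. The algebraic multiplicity of $\lambda\mu$ is the number of eigenvalue pairs with $\lambda'\mu'=\lambda\mu$. For such a pair, put $\omega=\lambda'/\lambda=\mu/\mu'$. It suffices to prove $\omega^g=1$.

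Let $u,w$ be right and left eigenvectors for $\lambda$ with $w^\top u=1$, and define $u',w'$ likewise for $\lambda'$. For a link $j\to i$ of $\mathcal G_1$, let $\partial$ be differentiation with respect to its weight, extended to the algebraic closure of the field generated by all weights. Differentiating $A_1u=\lambda u$ gives $\partial\lambda=w(i)u(j)$. Also $\partial\omega=0$, since $\omega$ is algebraic over the weights of $\mathcal G_2$. Therefore
$$w'(i)u'(j)=\omega\,w(i)u(j)\quad\text{for every link }j\to i. \tag{1}$$

Multiplying by $(A_1)_{ij}$ and summing over $j$ gives $w'(i)u'(i)=w(i)u(i)$. This is nonzero for $i\in C$ by Lemma 1(ii). Dividing (1) by it, we obtain
$$\frac{u'(j)}{u'(i)}=\omega\,\frac{u(j)}{u(i)}$$
on every link of $C$. The product around a cycle of length $\ell$ gives $\omega^\ell=1$. Hence $\omega^{\operatorname{per}(C)}=1$, and by symmetry $\omega^{\operatorname{per}(D)}=1$. ∎

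Define the *mode matrix*
$$M(S)=\big[u_{\omega\lambda}(i)\,v_{\mu/\omega}(j)\big]_{(i,j)\in S,\ \omega^g=1}.$$

**Theorem 1.** *A set $S$ is observing if and only if both of the following hold.*

*(Z) For each $i\in V_1$, no nonzero vector of $\ker A_2$ vanishes on $S_i=\{j:(i,j)\in S\}$. Equivalently, the nodes of $V_2\setminus S_i$ can be assigned distinct out-neighbors in $\mathcal G_2$.*

*(M) For every pair $\lambda,\mu$ of nonzero eigenvalues, $M(S)$ has rank $g$.*

*Proof.* By the Popov–Belevitch–Hautus test, $S$ is observing exactly when no eigenvector vanishes on $S$. Since $A_1$ is invertible, the kernel of the product is $\bigoplus_i e_i\otimes\ker A_2$, which gives (Z). Both forms of (Z) say that the columns of $A_2$ outside $S_i$ are independent. Lemma 2 gives (M) for the nonzero eigenvalues. ∎

**Corollary 1.** *(i) An observing set has at least $g$ sensors in $R(C)\times R(D)$ for all nontrivial SCCs $C,D$. It also meets $K\times L$ for all parent SCCs $K$ of $\mathcal G_1$ and $L$ of $\mathcal G_2$.*

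*(ii) The matrix $M(S)$ has rank $g$ if $g=1$ and $S$ meets $R(C)\times R(D)$. It also has rank $g$ if $S\supseteq V_1\times\{j\}$ for some $j\in R(D)$.*

*Proof.* By Lemma 1(ii), row $(i,j)$ is nonzero exactly when $(i,j)\in R(C)\times R(D)$. This proves the first claim of each part. The coordinate subspace of $K\times L$ is invariant, so it must contain a measured coordinate. The last claim holds because the vectors $u_{\omega\lambda}$ are independent and each $v_{\mu/\omega}(j)$ is nonzero. ∎

The next lemma shows that a sensor in a new aperiodic parent SCC always contributes new information.

**Lemma 3.** *Let $K\ne C$ be an aperiodic parent SCC in $R(C)$, and let $S$ have no sensor in $K\times V_2$. If $\operatorname{rank}M(S)<g$, then adding any $(i,j)\in K\times R(D)$ increases the rank. The same holds with the two networks exchanged.*

*Proof.* Let $B=(A_1)_{KK}$, and let $\mathbb F$ be the algebraic closure of the field generated by all weights outside $B$. Since no link leaves $K$, the restriction of $u_{\omega\lambda}$ to $V_1\setminus K$ is an eigenvector of the corresponding principal submatrix, for a simple eigenvalue. Scale these restrictions and the vectors $v_{\mu/\omega}$ to have entries in $\mathbb F$. Then $M(S)$ has entries in $\mathbb F$, and
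$$u_{\omega\lambda}|_K=(\omega\lambda I-B)^{-1}b_\omega,\qquad b_\omega\in\mathbb F^K.$$
Each $b_\omega$ is nonzero by Lemma 1(ii).

Choose a nonzero $\gamma\in\mathbb F^g$ with $M(S)\gamma=0$, and put $\gamma'_\omega=\gamma_\omega v_{\mu/\omega}(j)$. If the new row also annihilates $\gamma$, then
$$\sum_\omega\gamma'_\omega\,e_i^\top(\omega\lambda I-B)^{-1}b_\omega=0.$$
The weights in $B$ are algebraically independent over $\mathbb F$, so this is an identity of rational functions. Expand it at $B=0$. The part of degree $k$ gives
$$e_i^\top B^k\beta_k=0,\qquad \beta_k=\sum_\omega\omega^{-k-1}\gamma'_\omega b_\omega .$$

The polynomial $(B^k)_{ih}$ enumerates the walks of length $k$ from $h$ to $i$. Each of its monomials determines $h$, by comparing the number of links that leave and enter each node. For large $k$, aperiodicity makes these polynomials nonzero for all $h\in K$. They are then linearly independent over $\mathbb F$, so $\beta_k=0$.

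Taking $g$ consecutive large values of $k$ and inverting a Vandermonde matrix gives $\gamma'_\omega b_\omega=0$ for every $\omega$. Since $j\in R(D)$, this forces $\gamma=0$, a contradiction. The argument did not use the S-rank of either network, so it is symmetric. ∎

## IV. Main Results

### A. A Dichotomy for the Factor Network

Consider the condition
$$\sigma(C)\ge\operatorname{per}(C)\quad\text{for every SCC }C\text{ of }\mathcal G_1. \tag{$\star$}$$
A parent SCC has $\sigma=1$, so $(\star)$ makes all parent SCCs aperiodic. It allows other SCCs to be periodic.

**Theorem 2.** *Fix a factor network $\mathcal G_1$ of full S-rank.*

*(a) Suppose $(\star)$ holds. For every $\mathcal G_2$, a set $S$ is observing if and only if it satisfies (Z) and meets $K\times L$ for all parent SCCs $K$ and $L$. A minimum observing set can be found in polynomial time. If $\mathcal G_2$ has full S-rank, then $s=s_{\rm gr}=\pi_1\pi_2$.*

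*(b) Suppose $(\star)$ fails. Then some full S-rank $\mathcal G_2$ has $s>s_{\rm gr}=\pi_1\pi_2$. Moreover, there is $\delta>0$ such that approximating $s(\mathcal G_1,\mathcal G_2)$ within $1+\delta$ is NP-hard, where $\mathcal G_2$ ranges over all networks, including S-rank-deficient ones.*

*Proof of (a).* **Necessity** follows from Theorem 1 and Corollary 1(i).

**Sufficiency.** We verify (M) for nontrivial SCCs $C,D$. Choose a parent SCC $L\subseteq R(D)$. If $C$ is a parent, then $g=1$ and the sensor in $C\times L$ suffices. Otherwise $R(C)$ contains at least $g$ parent SCCs $K\ne C$, all aperiodic. Starting from the empty set, add one sensor of $S$ from each of $g$ such sets $K\times L$. By Lemma 3, each addition increases the rank.

**Algorithm.** Condition (Z) says that the complement of $S$ is independent in the direct sum of $N$ copies of a transversal matroid. The other condition says that the complement contains at most $|K||L|-1$ elements of each $K\times L$, which is independence in a partition matroid. Matroid intersection [16] finds a largest such complement. If $\mathcal G_2$ has full S-rank, then (Z) is vacuous and $s=\pi_1\pi_2$. ∎

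*Proof of (b).* Fix an SCC $C$ of $\mathcal G_1$ with $\sigma(C)<q$, where $q=\operatorname{per}(C)$.

**The example.** Let $\mathcal G_2$ be a $q$-cycle $D$ with a link to a self-linked node $z$. The product graph has full S-rank. Each of its nodes reaches one of the SC sets $K\times\{z\}$, where $K$ is a parent SCC of $\mathcal G_1$. Hence $s_{\rm gr}=\pi_1$. Corollary 1(i) requires $q$ sensors in $R(C)\times R(D)$, and one more for each parent SCC outside $R(C)$. Therefore
$$s\ge\pi_1+q-\sigma(C)>\pi_1. \tag{2}$$

**The reduction.** Take a Label Cover instance with $\eta=1/(2N)$. A *token* consists of a vertex $y\in Y$ and a set of pairs
$$\{(x_0,b_0),\dots,(x_N,b_N)\},$$
where the $x_r$ are distinct neighbors of $y$ and the $b_r$ are distinct labels. The token *involves* $x_0,\dots,x_N$. A label $a$ of $x$ *needs* the token if $(x,f_{xy}(a))$ is one of its pairs. Let $T$ be the set of tokens. Each $x$ is involved in at most $\kappa$ tokens, for a constant $\kappa$ depending only on $N$.

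Build $\mathcal G_2$ from the following parts.

- Each token $t$ is a node, and each $x\in X$ has a self-linked node $z_x$.
- Whenever $t$ involves $x$, add nodes $c_{tx},d_{tx}$ and the links
$$t\to c_{tx},\quad c_{tx}\to c_{tx},\quad c_{tx}\to d_{tx},\quad d_{tx}\to c_{tx},\quad c_{tx}\to z_x.$$
- For each $x$, consider every way of selecting, for each $a\in\Sigma$, a token $t_a$ needed by label $a$ of $x$. For each selection, add a $q$-cycle with links to the nodes $c_{t_ax}$. Call it a *cycle of $x$*.

This network has size $O(|X|)$.

We first compute $\ker A_2$. The rows of the cycle nodes force a kernel vector to vanish on the $q$-cycles. The row of $d_{tx}$ forces it to vanish at $c_{tx}$, and the row of $z_x$ then forces it to vanish at $z_x$. The row of $c_{tx}$ makes its entry at $d_{tx}$ a nonzero multiple of its entry at $t$. So the kernel has one basis vector per token, with the pairwise disjoint supports
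$$Q_t=\{t\}\cup\{d_{tx}:t\text{ involves }x\}.$$
Condition (Z) therefore says that $S$ meets every $\{i\}\times Q_t$. An observing set must also meet every $K\times\{z_x\}$, with $K$ a parent SCC of $\mathcal G_1$. These *required sets* are disjoint, and their number is
$$s_0=N|T|+\pi_1|X|\le N(\kappa+1)|X|.$$

**Completeness.** Suppose $\ell$ satisfies all edges. All neighbors of $y$ then project to the same label, so each token is needed by the chosen label of at most one vertex. Give the token to that vertex, or to any involved vertex if there is none. When $t$ is given to $x$, measure all of $V_1\times\{d_{tx}\}$. Also measure one node of each $K\times\{z_x\}$. This uses $s_0$ sensors and satisfies (Z).

The SCCs $\{z_x\}$ and $\{c_{tx},d_{tx}\}$ are aperiodic and reach $z_x$. A cycle of $x$ reaches $d_{t_ax}$ for $a=\ell(x)$, and all $N$ copies of that node are measured. Corollary 1(ii) gives (M) in every case. Hence $s=s_0$.

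**Soundness.** Let $S$ be observing with $|S|\le s_0+|X|/2$. Mark one sensor in each required set. Let $W_x$ consist of $z_x$, the nodes $c_{tx},d_{tx}$, and the cycles of $x$. Call $x$ *clean* if $V_1\times W_x$ contains no unmarked sensor. The sets $W_x$ are disjoint, so at least half of $X$ is clean.

Say that $x$ *holds* $t$ if a marked sensor lies in $V_1\times\{d_{tx}\}$. Each token is held by at most $N$ vertices.

Let $x$ be clean, and let $D$ be its cycle for a selection $(t_a)$. By Corollary 1(i), $R(C)\times R(D)$ contains at least $q$ sensors, all of them marked. Only $\sigma(C)<q$ of these have second coordinate $z_x$. Hence $x$ holds one of the tokens $t_a$. It follows that $x$ holds all tokens needed by some label $\ell(x)$, since otherwise we could select an unheld token for every label.

We finish with the usual list-decoding step. For each $y$, the labels $f_{xy}(\ell(x))$ of its clean neighbors take at most $N$ values. Indeed, $N+1$ distinct values would define a token held by $N+1$ vertices. Give $y$ the most frequent value, and label all remaining vertices arbitrarily. At least $|E|/(2N)$ edges are then satisfied.

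Negative instances therefore have $s>s_0+|X|/2$. The claim follows with $\delta=1/(2N(\kappa+1))$. ∎

For fixed $\mathcal G_1$ a constant ratio is always attainable. We can also give the largest possible error of Lin's test for full S-rank networks.

**Corollary 2.** *Let $s(\mathcal G_2)$ be the minimum number of sensors for $\mathcal G_2$ alone, which is computable in polynomial time [4]. Then $s(\mathcal G_2)\le s\le N\,s(\mathcal G_2)$. If both networks have full S-rank, then $s\le\min(N,n)\,s_{\rm gr}$, and for every $N\geq2$ equality occurs with $n=N+1$.*

*Proof.* If an eigenvector $v$ of $A_2$ vanishes on the projection of $S$ to $V_2$, then $u_\lambda\otimes v$ vanishes on $S$. This proves the lower bound. If $S'$ observes $\mathcal G_2$, then $V_1\times S'$ is observing by Theorem 1 and Corollary 1(ii).

For full S-rank networks we have $s(\mathcal G_2)=\pi_2$, so by symmetry $s\le\min(N\pi_2,n\pi_1)\le\min(N,n)s_{\rm gr}$. For equality, take an $N$-cycle as $\mathcal G_1$ in (2). ∎

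### B. The Approximation Threshold When Both Networks Vary

**Theorem 3.** *(a) For every $0<\varepsilon<1$, it is NP-hard to approximate $s$ within $(1-\varepsilon)\ln(Nn)$. This holds even when both networks have full S-rank, all cycles in both have length at most two, and $s_{\rm gr}=1$.*

*(b) A randomized polynomial-time algorithm always returns an observing set. With probability at least $1/2$, its size is at most $(1+\ln(Nn))\,s$.*

*Proof.* (a) Take a Set Cover instance $(U,\mathcal F)$ with optimum $\tau$, and an integer $m\ge1$.

The network $\mathcal G_1$ has 2-cycles $C_1,\dots,C_m$, each with a link to a self-linked node $z_1$. The network $\mathcal G_2$ has a 2-cycle $D_e$ for each $e\in U$, a self-linked node for each $F\in\mathcal F$, and a self-linked node $z_2$. It has a link from $D_e$ to $F$ whenever $e\in F$, and a link from each $F$ to $z_2$.

Both networks have full S-rank, and every node of the product reaches $(z_1,z_2)$. Thus $s_{\rm gr}=1$. We claim that
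$$s=1+\min(m,\tau). \tag{3}$$

For the lower bound, Corollary 1(i) requires the sensor $(z_1,z_2)$ and a second sensor in every $R(C_k)\times R(D_e)$. If every $C_k\times V_2$ contains a sensor, there are at least $1+m$ sensors. Otherwise, each $e$ has a sensor $(z_1,j)$, where $j$ is a set containing $e$ or a node of $D_e$. Replace each node of $D_e$ by a set containing $e$. This gives a cover, so there are at least $1+\tau$ sensors.

For the upper bound, take either the sensors $(z_1,F)$ for $F$ in a minimum cover, or one sensor in each $C_k\times\{z_2\}$. In both cases every pair $(C_k,D_e)$ has a nonzero row in its mode matrix. Adding $(z_1,z_2)$ ensures rank two by Lemma 3, applied to $\{z_2\}$ in the first case and to $\{z_1\}$ in the second. All other pairs have $g=1$. This proves (3).

Now put $\Lambda=|U|+|\mathcal F|$ and $m=\lceil\Lambda^{\varepsilon/2}\rceil$. Then $Nn=O(\Lambda^{1+\varepsilon/2})$. For large $\Lambda$,
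$$\rho:=(1-\varepsilon)\ln(Nn)\le(1-\varepsilon/2)\ln\Lambda.$$
By exhaustive search we may assume $\tau>4/\varepsilon$. Suppose we can compute $\hat s\in[s,\rho s]$.

If $\hat s\le m$, then $s=1+\tau$ by (3), and so $\tau\le\hat s\le(1-\varepsilon/4)\tau\ln\Lambda$.

If $\hat s>m$, then $2\tau\ge s>m/\rho$, and we run the greedy algorithm for Set Cover. It leaves at most $\tau$ elements after $\lceil\tau\ln(|U|/\tau)\rceil$ steps. For large $\Lambda$, its cover therefore has size at most
$$\tau\big(\ln(2\rho\Lambda/m)+2\big)\le(1-\varepsilon/4)\tau\ln\Lambda.$$

In either case we approximate Set Cover within $(1-\varepsilon/4)\ln\Lambda$, which is NP-hard.

(b) We apply the greedy method of [9] at random weights. Fix a minimum observing set. Its observability matrix has a maximal minor that is a nonzero polynomial of degree less than $2(Nn)^2$. Draw the weights independently and uniformly from $\{1,\dots,4(Nn)^2\}$. By the Schwartz–Zippel lemma, this minor stays nonzero with probability at least $1/2$.

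At the drawn weights, the rank of the observability matrix is an integer-valued, monotone, submodular function of $S$, with maximum $Nn$. Greedy selection reaches this maximum with at most $1+\ln(Nn)$ times the optimal number of sensors [17]. The resulting set gives observability at one choice of weights, so it is observing. ∎

### C. Strongly Connected Factor Networks

We now keep the strong connectivity assumed in [1] and drop the self-links. Let $\mathcal G_1$ be SC, of full S-rank, and of period $p\ge2$. Call $\mathcal G_2$ *$p$-admissible* if:

- it has full S-rank;
- each of its parent SCCs contains a self-link;
- the period of each of its SCCs is coprime to $p$ or divisible by $p$.

The last requirement is automatic when $p$ is prime.

We will show that the counting bound of Corollary 1(i) is attained by spreading sensors evenly over the phases of $\mathcal G_1$. Evenly spread sequences are familiar from proportionate-fair scheduling [18] and from the observation of scalar time series [19]. The property needed here is that they work under arbitrary relative shifts, which follows from the next two lemmas.

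An *arc* of a cycle is a sequence of distinct consecutive points, read from a specified first point. Arcs will come in classes. Arcs of different classes count as different even if they have the same points.

**Lemma 4.** *Let $x_L\in\{1,\dots,p\}$ satisfy $\sum_Lx_L\ge p$, and let $h_L$ be arbitrary integers. The level sets of*
$$\phi_L(r)=\lfloor(r+h_L)x_L/p\rfloor,\qquad r\in\mathbb Z,$$
*partition $\mathbb Z_p$ into $x_L$ arcs of class $L$. The points of $\mathbb Z_p$ can be assigned to distinct arcs containing them.*

*Proof.* Discard classes until the family is minimal subject to $\sum_L x_L\ge p$. Suppose Hall's condition fails, and choose an inclusion-maximal set $Z$ that meets fewer than $|Z|$ arcs. It is neither empty nor all of $\mathbb Z_p$. Call the maximal sequences of consecutive points in $Z$ *runs*, and those outside $Z$ *gaps*.

Adding a gap $J=\{r+1,\dots,r+\ell\}$ to $Z$ brings in only the arcs contained in $J$. By maximality, $J$ contains at least $\ell+1$ arcs. The number of these in class $L$ is
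$$\max\{0,\ \phi_L(r+\ell+1)-\phi_L(r)-1\}<(\ell+1)x_L/p.$$
So the classes with an arc inside $J$ have $\sum x_L>p$. By minimality, they are all the classes.

Thus every $\phi_L$ increases strictly across every gap, and the arcs meeting $Z$ can be counted run by run without repetition. A run $\{r,\dots,r+\ell-1\}$ contributes
$$\sum_L\big(\phi_L(r+\ell-1)-\phi_L(r)+1\big)>(\ell-1)\sum_L\frac{x_L}{p}\ge\ell-1$$
arcs, hence at least $\ell$. So $Z$ meets at least $|Z|$ arcs, a contradiction. ∎

**Lemma 5.** *Consider $p$ arcs on a cycle of $p$ points, divided into classes of pairwise disjoint arcs. Suppose the arcs have distinct representatives. Form a matrix with one row per arc $I$ and one column per point $r$. If $I$ has class $L$, the entry is $a_L^{e(I,r)}$ for $r\in I$ and zero otherwise, where the nonnegative integers $e(I,r)$ decrease strictly along $I$. Then the determinant is a nonzero polynomial in the variables $a_L$.*

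*Proof.* We use induction on the number of classes, starting from the empty matrix. A *choice* $f$ picks one point in each arc of the first class. It is *feasible* if the other arcs have distinct representatives among the remaining points. A feasible choice exists by hypothesis.

For a proper arc $J$ of the cycle, let $n(J)$ count the arcs of the other classes contained in $J$. By Hall's theorem, $f$ is feasible exactly when
$$n(J)+\#\{I:f(I)\in J\}\le|J|\quad\text{for every proper arc }J. \tag{4}$$
Indeed, if a subfamily of the other arcs covers the cycle, Hall's inequality follows from the total count. Otherwise its union splits into maximal proper arcs, and we sum (4) over them.

Let $f,f'$ be feasible, and let $f''$ pick the earlier of their two points in each arc. We check (4) for $f''$. Only first-class arcs with points both inside and outside $J$ can change the left side. Such an arc steps across an end of $J$, so there are at most two of them.

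If there is at most one, the inequality for $f''$ coincides with that for $f$ or for $f'$. If there are two, then one arc $I$ only steps into $J$, and the other arc $I'$ only steps out. We may assume $f''(I')=f(I')$. Moving the point of $I$ earlier cannot bring it into $J$, so (4) for $f$ implies (4) for $f''$.

Consequently, some feasible choice $f^*$ is earliest in every arc simultaneously. Expand the determinant along the rows of the first class. These rows have disjoint supports, so each choice $f$ contributes $\pm a_1^{\sum_Ie(I,f(I))}$ times a complementary minor. That minor does not involve $a_1$, and it vanishes unless $f$ is feasible.

Among feasible choices, $f^*$ alone gives the highest power of $a_1$. Its complementary minor satisfies the hypotheses of the lemma on the cycle with the chosen points deleted, so it is nonzero by induction. ∎

**Theorem 4.** *Let $\mathcal G_1$ be SC, of full S-rank, and of period $p\ge2$. Let $\mathcal G_2$ be $p$-admissible. With one variable $x_L$ per parent SCC of $\mathcal G_2$,*
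$$s=\min\Big\{\sum_Lx_L:\ x_L\in\mathbb Z_{\ge1},\ \sum_{L\subseteq R(D)}x_L\ge p\ \text{ for every SCC }D\text{ with }p\mid\operatorname{per}(D)\Big\}. \tag{5}$$
*More precisely, choose a node $i_t\in V_1$ of each phase $t$ and a self-linked node $j_L$ in each $L$. For every feasible $x$ with all $x_L\le p$, the set*
$$S=\big\{(i_t,j_L):\ t=\lceil kp/x_L\rceil,\ 0\le k<x_L\big\} \tag{6}$$
*is observing.*

*Proof.* **Necessity.** Given an observing set, assign each sensor $(i,j)$ to a parent SCC reachable from $j$. Let $x_L$ count the sensors assigned to $L$. By Corollary 1(i), $x$ is feasible in (5).

**Sufficiency.** An optimal solution of (5) has all $x_L\le p$, so it suffices to show that (6) is observing. Condition (Z) is vacuous, and Corollary 1(ii) handles $g=1$. It remains to treat an SCC $D$ with $g=p$. Such a $D$ is not a parent.

Keep the weights of $\mathcal G_1$ and the weights inside $D$ fixed, and put $P=R(D)\setminus D$. Then
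$$v_{\omega\mu}|_P=\big(\omega\mu I-(A_2)_{PP}\big)^{-1}(A_2)_{PD}\,v_{\omega\mu}|_D .$$
The minors of $M(S)$ are thus rational functions of the remaining weights. It suffices to find complex values of those weights at which these inverses exist and $M(S)$ has rank $p$.

Choose a directed forest of paths from $D$ to the nodes $j_L$ with $L\subseteq R(D)$. No path passes through another $j_{L'}$, since no link leaves a parent SCC. Give the forest links weight $\mu$. Give the self-link at $j_L$ weight $\mu a_L$, where $a_L^p\ne1$. Give all other links ending in $P$ weight zero.

By Lemma 1(iii) and the eigenvector equations along the paths,
$$v_{\omega\mu}(j_L)=\theta_L\,\frac{\omega^{-h_L}}{\omega-a_L}$$
for some integers $h_L$ and some $\theta_L\ne0$ independent of $\omega$. Also $u_{\lambda/\omega}(i_t)=\omega^tu_\lambda(i_t)$. After reindexing the columns and scaling the rows, the nonzero rows of $M(S)$ are therefore
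$$\Big(\frac{\omega^r}{\omega-a_L}\Big)_{\omega^p=1},\qquad r=\lceil kp/x_L\rceil-h_L. \tag{7}$$
These values of $r$ are the first points of the arcs in Lemma 4.

Let $\gamma$ be annihilated by the rows (7), and define the $p$-periodic sequence $\psi(r)=\sum_\omega\gamma_\omega\omega^r$. For consecutive first points $r<r'$ of class $L$,
$$\frac{\omega^{r'}-a_L^{r'-r}\omega^r}{\omega-a_L}=\sum_{k=r}^{r'-1}a_L^{r'-1-k}\omega^k .$$
Each arc thus gives an equation
$$\sum_{k=r}^{r'-1}a_L^{r'-1-k}\,\psi(k)=0. \tag{8}$$
By Lemma 4, some $p$ of the arcs have distinct representatives. By Lemma 5, their equations are independent for almost all values of the $a_L$. For such values $\psi=0$, and hence $\gamma=0$. ∎

**Theorem 5.** *Fix an SC factor network of full S-rank and period $p\ge2$, and let $\mathcal G_2$ range over the $p$-admissible networks. Then $s$ can be approximated within $2-2/p$ in deterministic polynomial time, which is exact for $p=2$. For $p\ge3$, computing $s$ is NP-hard. Under the UGC, so is approximating it within any constant smaller than $2-2/p$.*

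*Proof.* **Algorithm.** We use threshold rounding. Solve the linear relaxation of (5), with $1\le x_L\le p$, and set
$$\hat x_L=\lfloor x_L+\vartheta\rfloor,\qquad\vartheta=\frac{p-2}{p-1}.$$
Then $1\le\hat x_L\le p$ and $\hat x_L>x_L-1/(p-1)$. A constraint with at least $p$ terms holds automatically. In a constraint with at most $p-1$ terms, the rounded sum is an integer greater than $p-1$. So $\hat x$ is feasible, and (6) turns it into an observing set.

If $\hat x_L=1$, then $\hat x_L\le x_L$. Otherwise
$$\frac{\hat x_L}{x_L}\le\frac{\hat x_L}{\hat x_L-\vartheta}\le\frac{2}{2-\vartheta}=2-\frac2p.$$

**Hardness.** Let $p\geq 3$, and take a $(p-1)$-uniform hypergraph on $W$ with vertex cover number $\tau$. Let $\mathcal G_2$ have a self-linked node for each vertex. For each hyperedge, add a $p$-cycle with links to its vertices. This network is $p$-admissible.

The constraint of a hyperedge in (5) holds exactly when one of its vertices has $x_L\ge2$. Hence $s=|W|+\tau$, which is NP-hard to compute. Under the UGC, [14] gives a gap arbitrarily close to
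$$\frac{2}{1+1/(p-1)}=2-\frac2p. \qquad ∎$$

## V. Application in Periodic Sensing

Consider a plant $\xi(k+1)=A_2\xi(k)$ whose sensors follow a schedule of period $p$. The schedule is a set $S\subseteq\mathbb Z_p\times V_2$, and $(t,j)\in S$ means that node $j$ is sampled at all times congruent to $t$ modulo $p$.

Let $\mathcal G_1$ be the directed cycle on $\mathbb Z_p$. In the composite network, the state of copy $t$ moves in $k$ steps to copy $t+k$ and is multiplied by a nonzero multiple of $A_2^k$. Different copies do not mix. Hence $S$ is observing exactly when the sampled plant is generically observable from every starting time.

For $p$-admissible plants, (5) is therefore the least number of samples per period. The optimal schedule (6) requires no coordination of phases, since each sensor only needs to know its own rate $x_L$. The computational difficulty lies in choosing the rates. This is already NP-hard for $p=3$, where the best ratio under the UGC is $4/3$.

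## VI. Illustrative Examples

*The dichotomy.* Let $\mathcal G_1$ be a 2-cycle with links to two self-linked nodes. It is neither SC nor self-damped, but it satisfies $(\star)$, so placement is polynomial for every replica network. Deleting one of the self-linked nodes violates $(\star)$, and the problem becomes APX-hard.

*The count.* Let $\mathcal G_1$ be a 3-cycle. Let $\mathcal G_2$ have three self-linked nodes and, for each pair of them, a 3-cycle with links to both. Lin's test accepts three sensors on the 36-node product graph. Formula (5) requires $x_L+x_{L'}\ge3$ for every pair, so the true minimum is five.

*The spacing.* Let $\mathcal G_1$ be a 4-cycle. Let $\mathcal G_2$ be a 4-cycle in which one node has links to two self-linked nodes. Give each of these two nodes two sensors. With phases $\{0,2\}$ at both, equations (8) read, up to a common shift,
$$a_L\psi(0)+\psi(1)=0,\qquad a_L\psi(2)+\psi(3)=0,\qquad L=1,2.$$
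They force $\psi=0$ whenever $a_1\ne a_2$. With phases $\{0,1\}$ at both nodes, each pair of rows (7) has the all-ones vector in its span. The rank is then at most three, and the set is not observing. The two placements use the same nodes at the same rates, and Lin's test accepts both.

## VII. Concluding Remarks

Among factor networks of full S-rank, condition $(\star)$ is the exact limit of the parent-SCC count in [1]. Unless P = NP, it is also the exact limit of polynomial-time optimal placement over all replica networks. The obstruction is that SCCs whose periods share a divisor create repeated eigenvalues, which no generic choice of the factor weights separates.

Two questions are not settled here. One is the classification of S-rank-deficient factor networks. The other is the best approximation ratio for a fixed periodic factor when the replica network is not $p$-admissible.

## References

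[1] M. Doostmohammadian and U. A. Khan, "Minimal sufficient conditions for structural observability/controllability of composite networks via Kronecker product," arXiv:1912.03470, 2019.

[2] C.-T. Lin, "Structural controllability," *IEEE Trans. Autom. Control*, vol. 19, 1974.

[3] R. W. Shields and J. B. Pearson, "Structural controllability of multiinput linear systems," *IEEE Trans. Autom. Control*, vol. 21, 1976.

[4] S. Pequito, S. Kar, and A. P. Aguiar, "A framework for structural input/output and control configuration selection in large-scale systems," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[5] Y. Hao, Q. Wang, Z. Duan, and G. Chen, "Controllability of Kronecker product networks," *Automatica*, vol. 110, art. 108597, 2019.

[6] J.-P. Corfmat and A. S. Morse, "Structurally controllable and structurally canonical systems," *IEEE Trans. Autom. Control*, vol. 21, 1976.

[7] F. Liu and A. S. Morse, "A graphical characterization of structurally controllable linear systems with dependent parameters," arXiv:1707.08243, 2017.

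[8] Y. Zhang and T. Zhou, "Structural controllability of a networked dynamic system with LFT parameterized subsystems," arXiv:1806.03479, 2018.

[9] A. Olshevsky, "Minimal controllability problems," *IEEE Trans. Control Netw. Syst.*, vol. 1, 2014.

[10] K. Murota, *Matrices and Matroids for Systems Analysis*. Springer, 2000.

[11] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, vol. 45, 1998.

[12] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, vol. 27, 1998.

[13] I. Dinur and D. Steurer, "Analytical approach to parallel repetition," in *Proc. ACM STOC*, 2014.

[14] S. Khot and O. Regev, "Vertex cover might be hard to approximate to within 2 − ε," *J. Comput. Syst. Sci.*, vol. 74, 2008.

[15] M. H. McAndrew, "On the product of directed graphs," *Proc. Amer. Math. Soc.*, vol. 14, 1963.

[16] J. Edmonds, "Matroid intersection," *Ann. Discrete Math.*, vol. 4, 1979.

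[17] L. A. Wolsey, "An analysis of the greedy algorithm for the submodular set covering problem," *Combinatorica*, vol. 2, 1982.

[18] S. K. Baruah, N. K. Cohen, C. G. Plaxton, and D. A. Varvel, "Proportionate progress: A notion of fairness in resource allocation," *Algorithmica*, vol. 15, 1996.

[19] C. R. Dance and T. Silander, "Optimal policies for observing time series and related restless bandit problems," arXiv:1703.10010, 2017.
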